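\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Identifiability and Estimation of Possibly Non-Invertible SVARMA Models: Unknown Densities, Orders and Root Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We study structural vector autoregressive moving average (SVARMA) models whose shocks are independent, non-Gaussian and of finite variance. We strengthen the known identifiability results to a global inequality. Over all linear filters, the expected log-concave likelihood falls at least quadratically in the distance from the true filter, whatever the shock distributions are. We then prove that maximum likelihood (ML) over log-concave densities and over all systems of order $o(\sqrt{T/\log T})$ is strongly consistent for the transfer function. No compactness is imposed, the true shocks need not have densities, and the roots of the true and the fitted polynomials may lie anywhere, including on the unit circle. For given orders and under mild regularity, a correction of this estimator is adaptive: it has the limit distribution of the ML estimator that knows the shock densities up to scale and the number of MA zeros inside the unit circle.

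\medskip\noindent Keywords: Non-invertibility, SVARMA models, identifiability, log-concave likelihood, global consistency, adaptive estimation

\noindent JEL classification: C13, C14, C32

\section{Introduction}

When economic agents know more than the econometrician, the MA polynomial linking structural shocks to observables may have zeros inside the unit circle. Second moments reveal neither these zeros nor the impact matrix of the shocks. Independence and non-Gaussianity reveal both (Chan and Ho, 2004; Gouri\'eroux, Monfort and Renne, 2020).

Funovits (2020), published in revised form as Funovits (2024), parametrises such models by the Wiener--Hopf factorisation (WHF). Theorem 2 of the 2020 article establishes identifiability for shocks which are identically distributed across components or have non-zero higher cumulants. Its Theorem 3 establishes asymptotic normality of the ML estimator. This requires known orders, known partial indices (and hence a known number of MA zeros inside the unit circle), a correctly specified family of densities, and a compact parameter set which stays away from unit roots. The article describes consistency on the whole parameter space as a much harder problem and leaves unknown densities as an open question.

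Identifiability alone does not close this gap. It separates two fixed systems, whereas an estimator must separate the truth from all competitors at once. Among these are systems whose orders grow, whose roots approach the unit circle, and whose AR and MA parts nearly cancel. We prove three results.
\begin{enumerate}
\item \emph{Uniform identifiability} (Theorem \ref{thm:id}). One criterion, which requires no knowledge of the shock distributions, separates the true filter from every square-summable filter with a quadratic margin. The exponent is optimal and non-Gaussianity is necessary.
\item \emph{Global consistency} (Theorem \ref{thm:global}, the main result). Maximising the sample version of this criterion over all systems of order $o(\sqrt{T/\log T})$ recovers the transfer function almost surely. The only assumption on the true system is that its two determinants do not vanish identically. Unit roots, cointegration, explosive roots and MA zeros on the unit circle are all covered.
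\item \emph{Adaptivity} (Theorem \ref{thm:adapt}). For given orders, ignorance of the densities and of the root location costs nothing asymptotically when normalised impulse responses are estimated. No symmetry is needed.
\end{enumerate}

Log-concave likelihoods have been used in related problems, and we rely on the theory of D\"umbgen, Samworth and Schuhmacher (2011). Samworth and Yuan (2012) discovered that misspecifying log-concavity is harmless in static independent component analysis. Chen (2015) treats causal and invertible ARMA models. The closest work is Davis and Zhang (2018), who consider univariate, possibly non-causal and non-invertible ARMA models of fixed order without unit roots. Their robustness result concerns shock distributions close to their log-concave projection. Entropy as a criterion for deconvolution goes back to Donoho (1981); see Pham (2002) for several series.

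For SVARMA models, Velasco (2023) proves separation from Blaschke-transformed representations and constructs estimators, using non-zero cumulants of order three or four and excluding unit roots. Adaptive estimation was developed by Kreiss (1987) for causal invertible ARMA models and by Gassiat (1993) for univariate non-causal autoregressions. Semiparametric efficiency is studied by Chen and Bickel (2006) in the static case and by Hoesch, Lee and Mesters (2024) for SVAR models. Zhang, Amari and Cichocki (2001) derive efficient scores for blind deconvolution.

Section 2 presents the model, Section 3 the identifiability analysis, and Section 4 the estimators. The Appendix contains the uniform probability bounds and the proofs for fixed orders.

The symbol $z$ denotes both a complex variable and the lag operator. The unit circle is $\T$, its uniform probability measure is $\mu$, and $\m(F)=\int\log|F|\,d\mu$. We write $|\cdot|$ for the Euclidean norm, $\|x\|_1=\sum_t|x_t|$ for vectors, and $\|F\|$ for the $L^2(\mu)$ norm of a filter. Row $i$ of $U(z)=\sum_lU_lz^l$ is $U_i(z)$, and its coefficients are $U_{l,ij}$. Differential entropy is $h$. For integrable variables with equal means, $X\prec Y$ denotes convex order, which is equivalent to $\E|X-v|\le\E|Y-v|$ for all $v\in\R$. The constant $C$ may change from line to line.

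\section{Model}

We observe $y_1,\dots,y_T\in\R^n$ from a process satisfying
\begin{equation}\label{eq:model}
a(z)y_t=b(z)\eps_t,\qquad t>K_0=\max(p,q).
\end{equation}
Here $a$ and $b$ are real $n\times n$ polynomial matrices of degrees at most $p$ and $q$, and neither determinant is identically zero. The impact matrix is absorbed in $b$. The transfer function is the rational matrix $k=a^{-1}b$. The process $(y_t)$ may be any solution of \eqref{eq:model}; it need not be stationary.

\begin{assumption}\label{as:shocks}
The vectors $\eps_t$, $t\in\mathbb Z$, are i.i.d. Their components are mutually independent and non-Gaussian, with mean zero and finite positive variances $\sigma_j^2$.
\end{assumption}

This assumption is maintained throughout. Relabelling, rescaling and redating the shocks replaces $k$ by $kG$, where $G$ is \emph{monomial}: each row and each column of $G$ has exactly one non-zero entry, of the form $sz^l$ with $s\in\R$ and $l\in\mathbb Z$.

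\subsection{Log-Concave Projections}

For an integrable real random variable $X$, put
\[
L(X)=\sup_g\E\log g(X),
\]
where $g$ ranges over the upper semicontinuous log-concave densities. For $x\in\R^T$, $L(x)$ refers to the empirical distribution of the entries.

\begin{lem}\label{lem:lc}
Let $X$ be integrable and not constant.
\begin{enumerate}
\item[(a)] The supremum is attained at a unique density $g^*$. If $X^*$ has this density, then $X^*\prec X$ and $L(X)=-h(X^*)$. Moreover, $X^*$ is Gaussian only if $X$ is.
\item[(b)] $L(sX+v)=L(X)-\log|s|$ for $s\neq0$, and $L(X)\le-\log\E|X-\E X|$. The functional $L$ is continuous in the Wasserstein-1 distance, and $X\prec Y$ implies $L(Y)\le L(X)$.
\item[(c)] Let $X$ be centred and log-concave, and let $X_\nu$ be centred with $\liminf_\nu\E|X_\nu-v|\ge\E|X-v|$ for every $v$. Then $\limsup_\nu L(X_\nu)\le-h(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
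Existence, uniqueness, $X^*\prec X$ and the first three claims in (b) are Theorem 2.2, Remarks 2.3 and 2.4, Lemma 3.1 and Theorem 2.15 of D\"umbgen et al.\ (2011). Monotonicity holds because $-\log g$ is convex. Comparing $g^*$ with the densities proportional to $(g^*)^s$ and differentiating at $s=1$ gives $L(X)=-h(X^*)$. If $g^*$ is Gaussian, then $\log g^*+s\varphi$ is concave for every sinusoid $\varphi$ and small $|s|$. The first-order condition gives $\E\varphi(X)=\E\varphi(X^*)$, so $X$ is Gaussian (cf.\ Samworth and Yuan, 2012, Theorem 3).

For (c), let $X'=\theta\,\E(X\mid\mathcal P)$, where $0<\theta<1$ and $\mathcal P$ is a finite partition of the values of $X$ into intervals. The convex hull $J$ of the range of $X'$ is a compact subset of the interior of the support of $X$. For $v\in J$,
\[
\E|X'-v|\le\theta\,\E|X-v|+(1-\theta)|v|<\E|X-v|,
\]
and for $v\notin J$ we have $\E|X'-v|=|v|\le\E|X_\nu-v|$. All these functions of $v$ are 1-Lipschitz. Hence $X'\prec X_\nu$, and thus $L(X_\nu)\le L(X')$, for large $\nu$. Now let $X'\to X$ in $L^1$.
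\end{proof}

We also use that log-concavity is preserved by independent sums and non-degenerate weak limits, and that standardised log-concave laws have uniformly exponential tails. By Lemma \ref{lem:lc}, $h=-L$ on log-concave laws. It is therefore continuous along sequences of such laws which have bounded second moments and a non-degenerate weak limit.

\section{Identifiability Analysis}

A researcher who postulates the transfer function $\tilde k$ obtains the residuals $U(z)\eps_t$, where $U=\tilde k^{-1}k$. We allow $U$ to be any filter with real square-summable coefficients and non-zero rows. Its distance from the monomial matrices is measured by
\[
\delta(U)^2=\min_\pi\sum_{i=1}^n\Big(1-\max_l\frac{U_{l,i\pi(i)}^2}{\|U_i\|^2}\Big),
\]
where $\pi$ ranges over permutations. For unit variances, each summand is the share of a residual's variance which is not due to one single shock at one single date. Rescaling the columns of $U$ by fixed constants changes $\delta$ by a bounded factor.

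\subsection{Uniform Identifiability}

\begin{thm}\label{thm:id}
There is $c_*>0$, depending only on the distribution of $\eps_t$, such that for every such $U$,
\[
\sum_{i=1}^nL\big(U_i(z)\eps_0\big)+\m(\det U)\le\sum_{j=1}^nL(\eps_{j,0})-c_*\,\delta(U)^2 .
\]
\end{thm}

Let $(\xi_{j,t})$ be independent variables, with $\xi_{j,t}$ distributed as $\eps_{j,t}^*$. They are centred, log-concave and non-Gaussian. Replacing one shock at a time and passing to the $L^2$ limit shows that
\begin{equation}\label{eq:cx}
U_i(z)\xi_0\prec U_i(z)\eps_0 .
\end{equation}
Hence $L(U_i(z)\eps_0)\le-h(U_i(z)\xi_0)$, while $L(\eps_{j,0})=-h(\xi_{j,0})$. Theorem \ref{thm:id} thus follows from the next result.

\begin{prop}\label{prop:ent}
There is $c_*>0$ such that for every such $U$,
\[
H(U):=\sum_ih\big(U_i(z)\xi_0\big)-\sum_jh(\xi_{j,0})-\m(\det U)\ge c_*\,\delta(U)^2 .
\]
\end{prop}

\begin{proof}
We may assume that $\m(\det U)>-\infty$ and, after rescaling the columns, that $\Var\xi_{j,0}=1$. Neither $H$ nor $\delta$ changes when rows are rescaled, permuted or multiplied by powers of $z$. Write $e_t=U(z)\xi_t$ and $\xi_j=\xi_{j,0}$. By the inequalities of Hadamard and Jensen,
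\begin{equation}\label{eq:had}
\m(\det U)\le\sum_i\log\|U_i\| .
\end{equation}

\emph{Step 1: $\operatorname{Corr}(e_{i,0},e_{j,l})^2\le CH(U)$ whenever $(i,0)\ne(j,l)$.}
Consider first a cyclic system with $N>2|l|$ dates and invertible transfer matrices at the $N$-th roots of unity. Define $H_N$ like $H$, with $\m(\det U)$ replaced by the average over these roots. By the change-of-variables formula, $NH_N$ is the relative entropy of the joint law of all $nN$ residuals with respect to the product of their marginals. This is at least the sum of the mutual informations of any disjoint pairs of residuals. At least $N/3$ translates of the given pair are disjoint, so its mutual information is at most $3H_N$. Let $f$ be the joint density of the standardised pair and $f_0$ the product of its marginals. Then
\[
\Big(\int x_1x_2(f-f_0)\Big)^2\le2\int x_1^2x_2^2(f+f_0)\int(\sqrt f-\sqrt{f_0})^2\le CH_N,
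\]
because fourth moments are bounded and the squared Hellinger distance is at most the relative entropy.

For general $U$, average $U$ over the arcs of measure $1/N$ centred at the roots of unity. Then raise all singular values below $\tau$ to $\tau$, preserving conjugate symmetry. The averages, as step functions, converge to $U$ in $L^2$. The cyclic coefficients of the averages converge termwise to those of $U$ and have no larger norm, so they converge in $\ell^2$. Raising the singular values changes them by at most $\tau\sqrt n$ in $\ell^2$. For fixed $\tau$, the average log-determinant tends to $\int\sum_r\log\max(s_r,\tau)\,d\mu\ge\m(\det U)$, where the $s_r$ are the singular values of $U$. Let $\tau\to0$ slowly as $N\to\infty$. Correlations and marginal entropies converge, and $\limsup H_N\le H(U)$. This proves the claim, and in particular $H\ge0$.

\emph{Step 2: $H(U^\nu)\to0$ implies $\delta(U^\nu)\to0$.}
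Normalise the rows to have norm one. For variables with unit variance, let $D(X)=\frac12\log(2\pi e)-h(X)$. Then $D(\xi_j)>0$, and \eqref{eq:had} gives
\begin{equation}\label{eq:neg}
\sum_iD(e^\nu_{i,0})\ge\sum_jD(\xi_j)-o(1).
\end{equation}
For each $(i,j)$, list the coefficients $U^\nu_{l,ij}$ by decreasing modulus as $u^\nu_{ij1},u^\nu_{ij2},\dots$. Pass to a subsequence along which each $u^\nu_{ijr}$ has a limit $u_{ijr}$.

Fix $j$ and $r_0$. The numbers $u^\nu_{ijr}$ with $i\le n$ and $r\le r_0$ are the covariances of $\xi_j$ with $nr_0$ distinct residuals. By Step 1, the covariance matrix of these residuals tends to the identity. Therefore
\begin{equation}\label{eq:bessel}
\sum_{i,r}u_{ijr}^2\le1\qquad\text{for each }j.
\end{equation}
Since $|u^\nu_{ijr}|\le r^{-1/2}$, the central limit theorem applies to the terms with large $r$. It shows that $e^\nu_{i,0}$ converges in law to $X_i=\sum_{j,r}u_{ijr}\xi_{j,r}+Z_i$, where $Z_i$ is independent, Gaussian or zero, and $\Var X_i=1$.

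The Shannon--Stam inequality states that $D(uX+vY)\le u^2D(X)+v^2D(Y)$ for independent standardised $X,Y$ and $u^2+v^2=1$. If $uv\neq0$, equality requires both variables to be Gaussian (Carlen and Soffer, 1991). By iteration and continuity of entropy, $D(X_i)\le\sum_{j,r}u_{ijr}^2D(\xi_j)$, with strict inequality if some $|u_{ijr}|$ lies in $(0,1)$. In view of \eqref{eq:neg} and \eqref{eq:bessel}, all these inequalities are equalities. Thus each $j$ has exactly one non-zero $u_{ijr}$, of modulus one, and no two of these belong to the same row. Hence $\delta(U^\nu)\to0$.

\emph{Step 3: the bound for small $\delta(U)$.}
After permuting, shifting and rescaling rows, we have $e_{i,0}=\xi_i+W_i$. Here $W_i$ is centred, log-concave (or zero) and independent of $\xi_i$. Its variance $s_i^2$ is small, and $\delta(U)^2\le\sum_is_i^2$.

There is a bounded function $\varphi$ with two bounded derivatives such that $1+2\gamma:=2\E\varphi'(\xi_i)-\Var\varphi(\xi_i)>1$. Indeed, this expression equals one for $\varphi(x)=x$. Its derivative in the direction $\varphi_0$ is $2\E[\varphi_0'(\xi_i)-\xi_i\varphi_0(\xi_i)]$, which is non-zero for some sinusoid $\varphi_0$ because $\xi_i$ is not Gaussian. It remains to replace $x$ by $A\sin(x/A)$ with $A$ large.

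The difference $h(e_{i,0})-h(\xi_i)$ is the mutual information of $W_i$ and $e_{i,0}$. For any $F$ it is at least $\E F-\E_0(e^F-1)$, where $\E_0$ refers to the product of the two marginals. Take $F=W_i\{\varphi(e_{i,0})-\E\varphi(e_{i,0})\}$. Taylor expansion and the exponential tails of $W_i/s_i$ give
\[
h(e_{i,0})-h(\xi_i)\ge s_i^2\big(\E\varphi'(\xi_i)-\tfrac12\Var\varphi(\xi_i)\big)-Cs_i^3=(\tfrac12+\gamma)s_i^2-Cs_i^3 .
\]
By \eqref{eq:had}, $\m(\det U)\le\frac12\sum_is_i^2$. Hence $H(U)\ge\delta(U)^2/C$ when $\delta(U)$ is below some $\delta_0>0$. By Step 2, $H$ is bounded away from zero on $\{\delta\ge\delta_0\}$. Since $\delta^2\le n$, the proof is complete.
\end{proof}

\subsection{Further Remarks}

\begin{rem}
Theorem \ref{thm:id} fails if one shock is Gaussian, because an all-pass filter applied to that shock leaves the left-hand side unchanged. The exponent two cannot be lowered. For $n=1$, logistic shocks with density $f$, and $U=1+sz$, the loss is at most $\E\log f(\eps_0)-\E\log f(\eps_0+s\eps_{-1})=O(s^2)$.
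\end{rem}

\begin{rem}
Delays must remain in the equivalence class, even for known partial indices. For an invertible $2\times2$ matrix $B$, the MA polynomials $B\operatorname{diag}(z,1)$ and $B\operatorname{diag}(1,z)$ generate the same law and have the same partial indices. Theorem 2 of Funovits (2020) should be read with this qualification.
\end{rem}

\section{Maximum Likelihood Estimation}

\subsection{Parameter Space and Log-Likelihood Function}

A \emph{fit of order $K_T$} consists of real polynomial matrices $\tilde a,\tilde b$ of degree at most $K_T$, whose determinants are not identically zero, and of residuals $e_1,\dots,e_T\in\R^n$ such that
\[
\tilde b(z)e_t=\tilde a(z)y_t,\qquad K_T<t\le T .
\]
The initial values of the residuals are thus free parameters. With $\tilde k=\tilde a^{-1}\tilde b$, the log-likelihood of a fit, maximised over log-concave densities, is
\[
\ell_T=\sum_{i=1}^nL(e_{i,1},\dots,e_{i,T})-\m(\det\tilde k).
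\]
Put $\ell_0=\sum_jL(\eps_{j,0})-\m(\det k)$.

The truncated two-sided residuals of Funovits (2020) define a fit in this sense. By Jensen's formula, $\m(\det\tilde k)$ equals the Jacobian term $\log|\det(f_0B)|$ of that article. The single function $\ell_T$ therefore covers all partial indices, generic or not, together with the boundaries between them.

\subsection{Consistency on the Whole Parameter Space}

\begin{thm}\label{thm:global}
Let $K_T\ge K_0$ and $K_T^2\log T/T\to0$. The following statements hold with probability one.
\begin{enumerate}
\item[(a)] The supremum of $\ell_T$ over all fits of order $K_T$ converges to $\ell_0$.
\item[(b)] For every sequence of fits with $\ell_T\to\ell_0$, there are monomial matrices $G_T$ such that $\tilde k_TG_T\to k$ in $\mu$-measure.
\end{enumerate}
In particular, (b) applies to every sequence of maximisers, exact or up to $o(1)$, over any class of fits which contains the true fit $(a,b,\eps)$.
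\end{thm}

The proof does not invert any operator on the data. It uses only that each residual series is tied to the shocks by a scalar difference equation. Let $K=n(K_T+K_0)+1$. A \emph{relation} is a triple $(d,c,x)$ of the following kind. The real scalar polynomial $d\neq0$ and the real $1\times n$ polynomial $c$ have degree at most $K$, with $d(1)=0$, and $x\in\R^T$ satisfies
\begin{equation}\label{eq:rel}
\|x\|_1\le T,\qquad d(z)x_t=c(z)\eps_t\quad(K<t\le T).
\end{equation}
Put $u=c/d$. For an integer $R\ge1$, define
\[
\B_R=\{z\in\T:|c(z)|\ge R|d(z)|\},\qquad
V_R=\begin{cases}u&\text{off }\B_R,\\ Rc/|c|&\text{on }\B_R,\end{cases}\qquad N_R=\|V_R\|,
\]
with $V_R=0$ where $c=0$. Almost everywhere, $V_R$ is a scalar multiple of $u$ and $|V_R|=\min(|u|,R)$.

The next two lemmas are proved in Appendix A. The first says that a filter with small residuals cannot have large peaks, however the initial values are chosen. The second says that the residuals are at least as dispersed as the output of the truncated filter, provided that little mass lies at the truncation level.

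\begin{lem}\label{lem:tail}
Almost surely, for all large $T$, every relation and every integer $1\le R\le T$ satisfy
\begin{align}
\mu(\B_R)&\le C\Big(\frac{\log(eR)}{R^2}+\frac{K\log T}T\Big),\label{eq:tail}\\
\int\log^+\frac{|u|}R\,d\mu&\le C\,\frac{\log(eR)}{R^2}+o(1).\label{eq:logtail}
\end{align}
The constant $C$ and the term $o(1)$ are non-random and depend neither on $R$ nor on the relation.
\end{lem}

\begin{lem}\label{lem:disp}
For $\eta\in(0,1)$ and $\Lambda\ge1$ there is $\zeta>0$ with the following property. For each fixed $R$, almost surely for all large $T$, every relation with $\sum_tx_t=0$, $N_R\ge1/\Lambda$ and $R^2\mu(\B_R)\le\zeta N_R^2$ satisfies
\[
\frac1T\sum_{t=1}^T\Big|\frac{x_t}{N_R}-v\Big|\ge\E\Big|\frac{V_R(z)\eps_0}{N_R}-v\Big|-\eta\qquad\text{for all }|v|\le\Lambda .
\]
The expectation is taken with $V_R$ held fixed.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:global}]
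For the true fit, $\ell_T\to\ell_0$ almost surely by Lemma \ref{lem:lc}(b). Fix a sample path on which this holds, together with Lemma \ref{lem:tail} and with Lemma \ref{lem:disp} for all integers $1/\eta$, $\Lambda$ and $R$. Consider fits with $\liminf\ell_T\ge\ell_0$ along some subsequence. It suffices to prove $\ell_T\to\ell_0$ and the conclusion of (b) along a further subsequence.

\emph{Step 1: reduction to relations.}
Let $d=(1-z)\det a\det\tilde b$, and let $c_i$ be row $i$ of $(1-z)\adj(\tilde b)\,\tilde a\adj(a)\,b$. Eliminating $y$ gives $d(z)e_{i,t}=c_i(z)\eps_t$ for $t>K$. The rows $u_i=c_i/d$ form the matrix $U=\tilde k^{-1}k$. The equation is unaffected if a constant is added to the residuals.

No residual series is constant for large $T$. Otherwise $(d,sc_i,0)$ would be a relation for all $s>0$, and $s\to\infty$ would contradict \eqref{eq:tail} with $R=T$. Centre each series and scale it to a vector $x_i$ with $\|x_i\|_1=T$. Scale $c_i$, $u_i$ and the corresponding row of $U$ by the same factor. We obtain $n$ relations, and
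\begin{equation}\label{eq:diff}
\ell_T-\ell_0=\sum_iL(x_i)+\m(\det U)-\sum_jL(\eps_{j,0}).
\end{equation}

\emph{Step 2: choice of a truncation level.}
By Lemma \ref{lem:lc}(b), $L(x_i)\le0$. Hence \eqref{eq:diff} and Hadamard's inequality give $\sum_i\m(u_i)\ge-C$. By \eqref{eq:logtail}, $\int\log^+|u_i|\,d\mu\le C$ for each $i$, and so $\int\log\min(1,|u_i|)\,d\mu\ge-C$. Jensen's inequality now yields $N_{i,R}\ge1/\Lambda_0$ for all $i$ and $R$, with a constant $\Lambda_0$.

In the other direction, integrating \eqref{eq:tail} gives $N_{i,R}^2\le C\log^2(eR)$ for each fixed $R$ and large $T$. Moreover, for even $R$,
\[
\tfrac34R^2\mu(\B_{i,R})\le N_{i,R}^2-N_{i,R/2}^2\le N_{i,R}^2\log\big(N_{i,R}^2/N_{i,R/2}^2\big).
\]
Divide by $N_{i,R}^2$, and sum over $i$ and over $R=2^{J+1},\dots,2^{2J}$ for a fixed $J\ge2$. The logarithms telescope to at most $C\log J$. For large $T$, one of these values of $R$ therefore satisfies
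\[
R^2\mu(\B_{i,R})\le C\,\frac{\log J}J\,N_{i,R}^2\qquad\text{for all }i .
\]
For given $\eta$ and $\Lambda\ge\Lambda_0$, Lemma \ref{lem:disp} applies once $J$ is large enough. Let $1/\eta$, $\Lambda$ and $J$ tend to infinity sufficiently slowly with $T$. This gives levels $R_T\to\infty$ such that, with $V_i=V_{i,R_T}$, $N_i=N_{i,R_T}$ and by \eqref{eq:cx},
\begin{equation}\label{eq:pot}
\frac1T\sum_t|x_{i,t}/N_i-v|\ge\E|V_i(z)\xi_0/N_i-v|-o(1)\qquad\text{for every }v\in\R .
\end{equation}

\emph{Step 3: conclusion.}
The variables $V_i(z)\xi_0/N_i$ are centred and log-concave, with variances bounded away from zero and infinity. Along a subsequence they converge in law, and their entropies and the expectations in \eqref{eq:pot} converge as well. Lemma \ref{lem:lc}(b) and (c) give $L(x_i)\le-h(V_i(z)\xi_0)+o(1)$.

Let $V$ be the matrix with rows $V_i$. By \eqref{eq:logtail},
\[
\m(\det U)=\m(\det V)+\sum_i\int\log^+(|u_i|/R_T)\,d\mu=\m(\det V)+o(1).
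\]
Inserting both facts into \eqref{eq:diff} and applying Proposition \ref{prop:ent}, we find
\[
\ell_T-\ell_0\le-H(V)+o(1)\le-c_*\delta(V)^2+o(1).
\]
Thus $\ell_T\to\ell_0$ and $\delta(V)\to0$. The latter means that $G_T^{-1}V\to I_n$ in $L^2$ for suitable monomial $G_T$. By \eqref{eq:tail}, $U=V$ outside a set whose measure tends to zero. Absorbing the row scalings in $G_T$, we obtain $G_T^{-1}\tilde k_T^{-1}k\to I_n$ in measure, which is (b).
\end{proof}

The theorem contains the usual identifiability statement, without conditions on cumulants, root locations or stationarity.

\begin{cor}
If two systems \eqref{eq:model} satisfying Assumption \ref{as:shocks} generate the same law of $(y_t)_{t\ge1}$, their transfer functions differ by a monomial factor on the right.
\end{cor}

\begin{proof}
Realise both systems on one probability space with a common $(y_t)$. Each is a fit for the other, so their values of $\ell_0$ agree by (a). By (b), $\tilde k^{-1}k$ is a limit in measure of monomial matrices. It is then monomial: if $s_Tz^{l_T}$ converges in measure to a non-zero function, it converges in $L^2$, and $l_T$ is eventually constant by orthogonality.
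\end{proof}

\subsection{Given Orders and Adaptive Estimation}

We now take $(p,q)$ as given. The location of the MA zeros and the densities remain unknown.

\begin{assumption}\label{as:param}
(i) $a(0)=I_n$ and $\det a(z)\ne0$ for $|z|\le1$. (ii) The matrices $a$ and $b$ are left-coprime, and the matrix $(a_p,b_q)$ of coefficients of $z^p$ and $z^q$ has rank $n$. (iii) No column of $b_0$ or of $b_q$ is zero.
\end{assumption}

Parts (i) and (ii) are also imposed in Funovits (2020). Part (iii) fixes the dating of the shocks, and it allows $b_0$ to be singular. If it fails, a shock can be redated without exceeding the orders $(p,q)$, so that $b$ is not identified.

\begin{prop}\label{prop:param}
Under Assumption \ref{as:param}, let $(\hat a,\hat b)$ maximise $\ell_T$, up to $o(1)$, over all fits with degrees at most $(p,q)$ whose AR polynomial satisfies (i). Almost surely, $\hat a\to a$, and $\hat b\to b$ after permuting and rescaling columns.
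\end{prop}

The proof is in Appendix B. It permits MA zeros on the unit circle. For the limit distribution we exclude them.

\begin{assumption}\label{as:reg}
The process $(y_t)$ is the stationary solution, and $\det b\ne0$ on $\T$. For some $\tau\in(0,2]$, $\E|\eps_t|^{2+\tau}<\infty$. Each $\eps_{i,t}$ has an absolutely continuous density $f_i$, whose score $\psi_i=-f_i'/f_i$ satisfies $J_i=\E\psi_i(\eps_{i,t})^2<\infty$.
\end{assumption}

As usual, we use a labelling rule which orders the columns of $b$ and sets one non-zero coefficient in each column to one. We suppose that the choices made by the rule are locally constant at the truth. Let $\vt$ collect the remaining free coefficients of $(a,b)$, with true value $\vt_0$. Proposition \ref{prop:param} supplies a consistent estimator $\hat\vt$.

Write $w_\vt=b^{-1}a=\sum_lw_lz^l$ and $e_t(\vt)=\sum_{s=1}^Tw_{t-s}y_s$. Let $\iota=(i,j,l)$ range over all triples except those of the form $(i,i,0)$, and put $\iota^*=(j,i,-l)$. The vector $\Delta_\iota(\vt)$ has as its $r$-th entry the coefficient of $z^l$ in entry $(i,j)$ of $(\partial w_\vt/\partial\vt_r)w_\vt^{-1}$. With $\Delta_\iota=\Delta_\iota(\vt_0)$, define
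\begin{equation}\label{eq:info}
S_t=\sum_\iota\Delta_\iota\,\psi_i(\eps_{i,t})\,\eps_{j,t-l},\qquad
\I=\sum_\iota\big(J_i\sigma_j^2\,\Delta_\iota\Delta_\iota'+\Delta_\iota\Delta_{\iota^*}'\big).
\end{equation}

Let $\varphi_1,\varphi_2,\dots$ enumerate the functions $\cos(sx)/(1+s^2)$ and $\sin(sx)/(1+s^2)$ for positive rational $s$, and let $M=\lfloor\log T\rfloor$. Denote by $\gamma_{m\iota}(\vt)$ the sample covariance of $\varphi_m(e_{i,t}(\vt))$ and $e_{j,t-l}(\vt)$. Sums marked with a prime run over $m\le M$ and $|l|\le M$. The estimator is computed in two steps.
\begin{enumerate}
\item Let $\tilde\vt$ minimise $Q(\vt)+T^{-1/4}|\vt-\hat\vt|$ up to $T^{-1/2}$, over all $\vt$ without MA zeros on $\T$, where $Q(\vt)=\sum'2^{-m-|l|}|\gamma_{m\iota}(\vt)|$.
\item Let $\hat C_i$ be the sample covariance matrix of $(\varphi_m(e_{i,t}(\tilde\vt)))_{m\le M}$, and let $\hat d_i$ be the sample mean of $(\varphi_m'(e_{i,t}(\tilde\vt)))_{m\le M}$. Put $\hat\beta_i=(\hat C_i+I_M/M)^{-1}\hat d_i$. Form $\hat\I$ as in \eqref{eq:info}, using $|l|\le M$, $\Delta_\iota(\tilde\vt)$, $\hat J_i=\hat\beta_i'\hat d_i$ and the residual variances. Set
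\[
\vt^*=\tilde\vt-\hat\I^{-1}\sum\nolimits'\Delta_\iota(\tilde\vt)\,\hat\beta_{im}\,\gamma_{m\iota}(\tilde\vt).
\]
\end{enumerate}
All estimators are understood to be measurable selections. The series approximation of the score follows an idea of Newey (1988).

\begin{thm}\label{thm:adapt}
Under Assumptions \ref{as:shocks}--\ref{as:reg}, the matrix $\I$ is positive definite, $\hat\I\xrightarrow{p}\I$, and
\[
\sqrt T(\vt^*-\vt_0)=-\I^{-1}\frac1{\sqrt T}\sum_{t=1}^TS_t+o_p(1)\xrightarrow{d}\mathcal N(0,\I^{-1}).
\]
\end{thm}

The proof is in Appendix B. To see that this is adaptivity, consider any regular parametric family of shock densities with unknown scales. Since $\partial\m(\det w_\vt)/\partial\vt=\sum_i\Delta_{(i,i,0)}$, the score for $\vt$ is
\[
-S_t+\sum_i\Delta_{(i,i,0)}\{1-\psi_i(\eps_{i,t})\eps_{i,t}\}.
\]
The second term is a linear combination of the scale scores. All scale and shape scores are functions of single shocks. They are uncorrelated with $S_t$ at all leads and lags, because each term of $S_t$ is a product of two independent centred factors. Hence $\I^{-1}$ is the $\vt$-block of the inverse information matrix. It is the asymptotic covariance of the correctly specified ML estimator of Funovits (2020, Theorem 3), expressed in the parameters $\vt$. By the delta method, the same efficiency holds for the normalised impulse responses.

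\section{Conclusion and Future Research}

Independence and non-Gaussianity identify an SVARMA model in a sense strong enough for unrestricted likelihood maximisation. For consistency, neither the densities, nor the orders, nor the root locations need to be known. For given orders, the parametric efficiency bound for normalised impulse responses is attainable without knowledge of the densities or of the fundamentalness regime.

Three questions remain. We do not know whether the growth condition on $K_T$ is optimal. The limit distribution in the presence of MA zeros on the unit circle is not covered by Theorem \ref{thm:adapt}. Finally, $\ell_T$ is not concave, and we make no claim about the cost of maximising it.

\appendix
\section{Uniform Bounds for Relations}

In this appendix, $\eps\in\R^{nT}$ stacks $\eps_1,\dots,\eps_T$. We work on the event $|\eps|\le T$, which holds almost surely for large $T$. Constants depend only on $n$ and on the law of $\eps_t$ unless stated otherwise. We use three known results.
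\begin{itemize}
\item[(W)] A family of $P$ real polynomials of degree at most two in $v\le P$ variables has at most $(CP)^v$ sign patterns in $\{-,0,+\}^P$ (Warren, 1968; Pollack and Roy, 1993).
\item[(HW)] Let $X$ have independent centred coordinates bounded by $B$, and let $\Pi$ be an orthogonal projection of rank $\rho$. Then $\Prob(|X'\Pi X-\E X'\Pi X|>t)\le2\exp\{-C^{-1}\min(t^2/(B^4\rho),t/B^2)\}$ (Rudelson and Vershynin, 2013, Theorem 1.1).
\item[(T)] For such $X$ and a convex $\lambda$-Lipschitz function $F$, $\Prob(|F(X)-\E F(X)|>t)\le C\exp\{-t^2/(CB^2\lambda^2)\}$ (Talagrand's inequality; Ledoux, 2001, Corollary 4.10 and Proposition 1.8).
\end{itemize}

\subsection{Reduction to Finitely Many Filters}

Let $\Omega$ be the set of $T$-th roots of unity, and let $\hat x(\omega)=T^{-1/2}\sum_tx_t\omega^t$. For a conjugate-symmetric function $F$ on $\Omega$, let $[F]$ be the real circulant operator which multiplies transforms by $F$. When lags are read cyclically, \eqref{eq:rel} can fail only at the first $K$ dates. Hence $d\hat x-c\hat\eps=r$ on $\Omega$ for a real polynomial $r$ of degree at most $K$.

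Given $R\le T$, write $\B=\B_R$ and $V=V_R$. Define $(A_1,A_2,A_3)$ to be $(c,d,r)/|c|$ at points of $\B$ where $c\neq0$, zero at the other points of $\B$, and $(0,0,r/d)$ off $\B$. Then
\begin{equation}\label{eq:freq}
A_1\hat\eps=A_2\hat x-A_3\ \text{ on }\Omega\cap\B,\qquad\hat x=V\hat\eps+A_3\ \text{ on }\Omega\setminus\B .
\end{equation}
In particular $|A_3|\le2T^2$ on $\Omega$. The set $\B$ consists of $O(K)$ arcs or points, so $\#\B:=\#(\Omega\cap\B)=T\mu(\B)+O(K)$.

The \emph{type} of $(d,c,r)$ is the list of signs of
\[
|c|^2,\quad|c|^2-R^2|d|^2,\quad\Re v,\quad(\Re v)^2-s^2|c|^2,\quad\Re(v\bar d)-s|d|^2,
\]
and of the same expressions with imaginary parts. Here the polynomials are evaluated at all $\omega\in\Omega$, $R$ ranges over $1,\dots,T$, $v$ over the entries of $(d,c,r)$, and $s$ over the multiples of $T^{-4}$ in $[-T^3,T^3]$. By (W) there are at most $T^{CK}$ types. Fix a non-random representative of each type, and mark its quantities with a circle.

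A relation and its representative have the same set $\Omega\cap\B$. On $\Omega$, their $A_1,A_2,A_3$ differ by $O(T^{-4})$ and their $V$ by $O(T^{-3})$. Since $|x|,|\eps|\le T$, passing to the representative in \eqref{eq:freq} causes a Euclidean error of at most $1/T$ for large $T$.

\subsection{Proof of Lemma \ref{lem:tail}}

\emph{A small-ball bound.} There is $\kappa\in(0,1)$ such that, for each partial isometry $A$ of rank $\rho$ and each vector $v$,
\begin{equation}\label{eq:ball}
\Prob(|A\eps-v|^2\le\kappa\rho)\le2e^{-\kappa\rho}.
\end{equation}
To see this, partition $\R$ into intervals of equal length, one of which carries a non-degenerate part of every shock distribution. Given the intervals containing the coordinates of $\eps$, let $\eps'$ be a conditionally independent copy. The coordinates of $\eps-\eps'$ are independent, bounded and centred, with variances bounded below. By Jensen's inequality, the square of the probability in \eqref{eq:ball} is at most $\Prob(|A(\eps-\eps')|^2\le4\kappa\rho)$. Now apply (HW) with $\kappa$ small.

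\emph{Proof of \eqref{eq:tail}.} The operator $[A_1^\circ]$ is a partial isometry. Its rank $\rho$ is the number of points of $\Omega\cap\B$ where $c\neq0$, so $\rho\ge\#\B-K$. Each column of $[A_2^\circ]$ has squared norm at most $\rho/(TR^2)$.

We approximate $x$ by Maurey's sampling argument (Pisier, 1981). The vector $x$ is the mean of a random vector whose values are zero or $\pm T$ times a coordinate vector. Averaging $s=\lceil4T/(\kappa R^2)\rceil$ independent copies shows that some such average $x^\circ$ satisfies
\[
|[A_2^\circ](x-x^\circ)|^2\le\frac{T^2}s\,\frac\rho{TR^2}\le\frac{\kappa\rho}4 .
\]
The number of possible averages is at most
\[
\binom{2T+s}s\le\exp\{C(TR^{-2}\log(eR)+\log T)\}.
\]
If $\rho\ge4/\kappa$, the first equation in \eqref{eq:freq} gives $|[A_1^\circ]\eps-v|^2\le\kappa\rho$, where $v$ is determined by $R$, the type and $x^\circ$. Take a union bound in \eqref{eq:ball} over all these choices for which $\rho\ge C'(TR^{-2}\log(eR)+K\log T)$. For a large constant $C'$, the total probability is at most $T^{-2}$. The Borel--Cantelli lemma proves \eqref{eq:tail}.

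\emph{Proof of \eqref{eq:logtail}.} We may assume $c\neq0$. With $F=\log^+(|u|/T)$,
\[
\int\log^+\frac{|u|}R\,d\mu=\int_R^T\mu(|u|>s)\,\frac{ds}s+\int F\,d\mu .
\]
By \eqref{eq:tail}, the first term is at most $CR^{-2}\log(eR)+CK\log^2T/T$, and $K\log^2T/T\to0$.

For the second term, the Fej\'er--Riesz theorem shows that $\log|u|$ is, on $\T$, a constant plus at most $2K$ terms $\pm\log|1-\alpha z|$ with $|\alpha|\le1$. Each such term is the conjugate function of a function bounded by $\pi/2$. Its mean oscillation is therefore bounded by an absolute constant (Garnett, 1981, Chapter VI). As $F$ is a 1-Lipschitz function of $\log|u|$, the average of $|F(z)-F(z')|$ over $z,z'$ in any arc is at most $CK$.

Let $E=\{F>0\}$. By \eqref{eq:tail}, $\mu(E)\le CK\log T/T\le1/4$. The maximal dyadic arcs in which $E$ has density above $1/4$ are disjoint and cover $E$ up to a null set. Their total measure is at most $4\mu(E)$. By maximality, $F$ vanishes on at least half of each such arc, so its mean there is at most $CK$. Thus
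\[
\int F\,d\mu\le CK\mu(E)\le CK^2\log T/T\to0 .\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:disp}}

Now $R$ is fixed and $N=N_R$. The terms $o(1)$ are uniform over relations.

\emph{Step 1: circulant and two-sided filters agree.}
The circle splits into $O(K)$ arcs on each of which $V$ is given by one of its two formulas. The real and imaginary parts of its entries take almost every value $O(K)$ times in total, since the corresponding equations are trigonometric polynomials of degree $O(K)$. Hence $V$ has total variation $O(RK)$.

Let $\bar V$ be the step function equal to $V(\omega)$ on the arc of measure $1/T$ centred at $\omega\in\Omega$. Then
\[
\|\bar V-V\|^2=O(R^2K/T)=o(1),\qquad\sum_{|l|>T/\log T}|V_l|^2=O(R^2K^2\log T/T)=o(1).
\]
The $l$-th Fourier coefficient of $\bar V$ is the $l$-th coefficient of $[V]$ multiplied by $\sin(\pi l/T)/(\pi l/T)$. This factor tends to one uniformly for $|l|\le T/\log T$. The coefficients of $[V]$, indexed by $-T/2<l\le T/2$, have $\ell^2$ norm $\|\bar V\|$. It follows that they differ from $(V_l)$ by $o(1)$ in $\ell^2$. In particular, $N^\circ=N+o(1)$.

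\emph{Step 2: a bound without free directions.}
Let $\chi_t$ be a fixed coordinatewise function of $\eps_t$, centred and with standard deviations at most $\sigma$. We claim that almost surely
\begin{equation}\label{eq:flat}
\|[V]\chi\|_1\le T(\sigma N+o(1)).
\end{equation}
Truncate $\chi$ at a fixed level and recentre. The remainder contributes at most $R\sqrt T$ times its Euclidean norm. By the strong law, this is an arbitrarily small multiple of $T$ if the level is high. For the bounded part and each representative, the expectation of the $\ell^1$ norm is at most $T(\sigma N^\circ+o(1))$. The norm is a convex $R\sqrt T$-Lipschitz function. By (T), a deviation of any fixed multiple of $T$ has probability exponentially small in $T$. There are only $T^{CK}=e^{o(T)}$ types, so \eqref{eq:flat} follows.

\emph{Step 3: the free directions.}
Choose a recentred truncation $\eps^\flat$ of $\eps$, bounded by some $B$, such that $\eps-\eps^\flat$ has standard deviations at most $\eta$. The bound $B$ does not depend on $R$. Put
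\[
g=x-Nv\mathbf 1-[V]\eps .
\]
By \eqref{eq:flat} and $N\ge1/\Lambda$, we have $\|g\|_1\le C\Lambda NT$. The mean of the entries of $g$ is $-Nv+o(1)$.

Because $d(1)=0$, the point $1$ belongs to $\B$. By \eqref{eq:freq}, $\hat g=A_3$ on $\Omega\setminus\B$. Thus $g$ lies within $\ell^1$ distance one of the affine space $\{\hat g=A_3^\circ\text{ on }\Omega\setminus\B\}$. This space has dimension $\#\B$ and depends only on the type. Its intersection with the $\ell^1$ ball of radius $C\Lambda N^\circ T$ has an $\eta N^\circ T$-net in $\ell^1$ with at most $(C\Lambda/\eta)^{\#\B}$ points.

For large $T$, the hypotheses of the lemma imply $N^\circ\ge1/(2\Lambda)$ and $\#\B\le2\zeta(N^\circ)^2T/R^2$. By (T), the probability that
\begin{equation}\label{eq:conc}
\|[V^\circ]\eps^\flat+g^\circ\|_1\ge\E\|[V^\circ]\eps^\flat+g^\circ\|_1-\eta N^\circ T
\end{equation}
fails for some such type and some net point $g^\circ$ is at most
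\[
C\sum_{\text{types}}\exp\Big\{\frac{(N^\circ)^2T}{R^2}\Big(2\zeta\log\frac{C\Lambda}\eta-\frac{\eta^2}{CB^2}\Big)\Big\}.
\]
Choose $\zeta$ so that the inner bracket is negative. This choice does not involve $R$. The bound is then summable in $T$, so \eqref{eq:conc} holds almost surely for large $T$.

Let $g^\circ$ be a net point within $\eta N^\circ T+1$ of $g$. The coordinates of $[V^\circ]\eps^\flat$ are distributed like a single variable $X$. By convexity, the expectation in \eqref{eq:conc} is at least $T\,\E|X+\bar g^\circ|$, where $\bar g^\circ$ is the mean of the entries of $g^\circ$. Using \eqref{eq:flat} for $\eps-\eps^\flat$, then \eqref{eq:conc}, and then Step 1, we obtain
\[
\frac1T\|x-Nv\mathbf 1\|_1=\frac1T\|[V]\eps+g\|_1\ge\E|X+\bar g^\circ|-C\eta N\ge\E|V(z)\eps_0-Nv|-C\eta N .
\]
Replacing $\eta$ by $\eta/C$ completes the proof.\hfill$\square$

\section{Proofs for Given Orders}

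We first record the standard uniqueness property implied by Assumption \ref{as:param}:
\begin{equation}\label{eq:uniq}
\check ak=\check b,\quad\deg\check a\le p,\quad\deg\check b\le q,\quad\check a(0)=0\quad\Longrightarrow\quad\check a=\check b=0 .
\end{equation}
Indeed, coprimeness gives $(\check a,\check b)=W(a,b)$ with $W$ polynomial. The rank condition makes $W$ constant, and $W=\check a(0)=0$.

\subsection{Proof of Proposition \ref{prop:param}}

We argue along subsequences. By Theorem \ref{thm:global}, after permuting and rescaling columns, $\hat k\operatorname{diag}(z^{-l_1},\dots,z^{-l_n})\to k$ in measure for some integers $l_i$ depending on $T$. These integers are bounded. Indeed, for an entry $k_{ji}\neq0$ we have $\hat k_{ji}/k_{ji}-z^{l_i}\to0$ in measure. The real part of the ratio changes sign a bounded number of times on $\T$, which is incompatible with $|l_i|\to\infty$. We may thus take the $l_i$ to be constant, so that $\hat k\to kZ$ with $Z=\operatorname{diag}(z^{l_i})$.

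By stability, $\det\hat a$ has bounded coefficients. We may assume that it converges to a polynomial $d_\infty$, and $d_\infty(0)=1$. The $n\times n$ minors of $(\hat a,\hat b)$ equal $\det\hat a$ times those of $(I_n,\hat k)$. They converge in measure, and hence coefficientwise, to $d_\infty/\det a$ times the minors of $(a,bZ)$. In particular, $d_\infty kZ$ is a polynomial. As no column of $k(0)=b_0$ vanishes, all $l_i\ge0$. Then $(a,bZ)$ is left-coprime. Its minors have no common zero, so $d_\infty/\det a$ is a polynomial.

Fix $i$, and complete column $i$ of $b_q$ to a basis using columns of $(a_p,b_q)$. Let $r$ of the basis vectors come from $b_q$. The corresponding minor of $(a,bZ)$ has degree at least $(n-r)p+rq+l_i$. That of $(\hat a,\hat b)$ has degree at most $(n-r)p+rq$. Hence $l_i=0$ and $d_\infty=\det a$.

It follows that $\det\hat a\to\det a$ and $\adj(\hat a)\hat b\to\adj(a)b$, so the Taylor coefficients of $\hat k$ converge to those of $k$. The coefficients of $a$ solve the linear equations stating that $ak$ has no powers above $q$. By \eqref{eq:uniq}, finitely many of these equations determine them uniquely. Therefore $\hat a\to a$, and then $\hat b\to b$.\hfill$\square$

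\subsection{Proof of Theorem \ref{thm:adapt}}

Integration by parts gives $\E\psi_i=0$, $\E(\psi_i\eps_{i,t})=1$ and $\E\varphi_m'=\E(\varphi_m\psi_i)$, where functions are evaluated at $\eps_{i,t}$. By non-Gaussianity, $\psi_i$ is not affine, so $J_i\sigma_i^2>1$. The functions $\varphi_m$ and the constants span a dense subspace of $L^2(f_i)$. We write $O^*_p$ for $O_p$ up to a power of $\log T$.

\emph{Step 1: the information matrix.}
Two terms of $\sum_tS_t$ are correlated only if they involve the same two shocks. This shows that $\I$ is the long-run covariance of $S_t$. For a direction $v$, put $x_\iota=v'\Delta_\iota\sigma_j/\sigma_i$. Then
\[
v'\I v=\sum_\iota(J_i\sigma_i^2x_\iota^2+x_\iota x_{\iota^*})\ge\min_i(J_i\sigma_i^2-1)\sum_\iota x_\iota^2 .
\]
If all $x_\iota$ vanish, the derivative of $k$ in direction $v$ is $kE$ for a constant diagonal matrix $E$. Differentiating $ak=b$ gives $(\partial_va)k=\partial_vb-bE$. By \eqref{eq:uniq}, $\partial_va=0$ and $\partial_vb=bE$. The normalisation forces $E=0$, and so $v=0$. Hence $\I>0$.

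\emph{Step 2: expansion of the covariances.}
Define
\[
\gamma^0_{m\iota}=\frac1T\sum_{t=1}^T(\varphi_m(\eps_{i,t})-\E\varphi_m)\eps_{j,t-l},\qquad
\Gamma_{m\iota}=\sigma_j^2\,\E(\varphi_m\psi_i)\,\Delta_\iota+\E(\varphi_m\eps_{i,t})\,\Delta_{\iota^*}.
\]
Then $\E(\gamma^0_{m\iota})^2\le C/T$. We claim that for some $\kappa>0$, uniformly over $m,|l|\le M$ and over $|\vt-\vt_0|\le CT^{-1/2}$ for any fixed $C$,
\begin{equation}\label{eq:exp}
\gamma_{m\iota}(\vt)=\gamma^0_{m\iota}+\Gamma_{m\iota}'(\vt-\vt_0)+O_p(T^{-1/2-\kappa}).
\end{equation}

On a neighbourhood of $\vt_0$, the coefficients of $w_\vt$ and of its first two derivatives are $O(\rho^{|l|})$ for some $\rho<1$. The $\varphi_m$ and their first two derivatives are bounded by one. Replacing $e_t(\vt)$ by $w_\vt(z)y_t$, and letting all sums run over $1\le t\le T$, therefore changes the covariances by $O^*_p(1/T)$, uniformly on this neighbourhood. We work with the modified covariances.

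At $\vt_0$ they equal $\gamma^0_{m\iota}+O_p^*(1/T)$. Their gradients at $\vt_0$ are sums of sample covariances, and by independence of the shocks the population value is $\Gamma_{m\iota}$. The summands are bounded in $L^{1+\tau/2}$. Truncating the filters at lag $M^2$ makes them $O(M^2)$-dependent, with an error $o(1/T)$ in $L^1$. For independent centred variables and $1\le s\le2$, we have $\E|\sum X_t|^s\le2\sum\E|X_t|^s$ (von Bahr and Esseen, 1965). Applied to each residue class of dates, this bounds the gradient errors by $O_p^*(T^{-\tau/(2+\tau)})$.

Finally, let $Y_t=1+\sum_s\rho^{|s|}|y_{t-s}|$. The Hessians are bounded on the neighbourhood by
\[
\frac CT\sum_{t=1-M}^{T+M}Y_t^3\le C\max_tY_t\cdot\frac1T\sum_tY_t^2=O_p(T^{1/(2+\tau)}).
\]
Taylor's formula proves \eqref{eq:exp}.

\emph{Step 3: $\tilde\vt$ is $\sqrt T$-consistent.}
Suppose that $v'\Gamma_{m\iota}=0$ for all $m$ and $\iota$. By density, $\sigma_j^2(v'\Delta_\iota)\psi_i(\eps_{i,t})+(v'\Delta_{\iota^*})\eps_{i,t}$ is then constant for each $\iota$. Since $\psi_i$ is not affine, all $v'\Delta_\iota$ vanish, and $v=0$ by Step 1. So finitely many of the $\Gamma_{m\iota}$ span the parameter space.

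By the uniform ergodic theorem, the gradients of the corresponding modified covariances converge uniformly near $\vt_0$ to continuous limits. Hence $Q(\vt)\ge|\vt-\vt_0|/C-O_p(T^{-1/2})$ uniformly on a fixed neighbourhood of $\vt_0$. Moreover, $Q(\vt_0)=O_p(T^{-1/2})$. The definition of $\tilde\vt$ gives
\[
Q(\tilde\vt)+T^{-1/4}|\tilde\vt-\hat\vt|\le O_p(T^{-1/2})+T^{-1/4}|\vt_0-\hat\vt| .
\]
This shows first that $\tilde\vt$ is consistent. It then shows that $(1/C-T^{-1/4})|\tilde\vt-\vt_0|\le O_p(T^{-1/2})$.

\emph{Step 4: the final correction.}
Let $\beta_i$ be the population version of $\hat\beta_i$, and let $g_i=\sum_{m\le M}\beta_{im}(\varphi_m-\E\varphi_m)$. The vector $\beta_i$ minimises $\E(g_i-\psi_i)^2+|\beta_i|^2/M$. By density, $g_i\to\psi_i$ in $L^2(f_i)$.

The inverted matrices have norm at most $M$, so Step 3 gives $\hat\beta_i-\beta_i=O_p^*(T^{-1/2})$. Consequently $\hat J_i=\E(g_i\psi_i)+o_p(1)\xrightarrow{p}J_i$, and $\hat\I\xrightarrow{p}\I$.

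By \eqref{eq:exp}, all $\gamma_{m\iota}(\tilde\vt)$ are $O_p^*(T^{-1/2})$. We may therefore replace the estimated weights in the definition of $\vt^*$ by $\Delta_\iota\beta_{im}$, at a cost of $O_p^*(1/T)$. Since $\E(g_i\psi_i)\to J_i$ and $\E(g_i\eps_{i,t})\to1$, equation \eqref{eq:exp} yields
\[
\sum\nolimits'\Delta_\iota(\tilde\vt)\hat\beta_{im}\gamma_{m\iota}(\tilde\vt)
=\frac1T\sum_t\sum_{\iota:|l|\le M}\Delta_\iota\,g_i(\eps_{i,t})\eps_{j,t-l}+\I(\tilde\vt-\vt_0)+o_p(T^{-1/2}).
\]
By the covariance calculation in Step 1, the first term differs from $T^{-1}\sum_tS_t$ by a quantity with mean square at most
\[
\frac CT\Big(\max_i\E(g_i-\psi_i)^2+\sum_{\iota:|l|>M}|\Delta_\iota|^2\Big)=o(1/T).
\]
This proves the stated expansion of $\vt^*$. Asymptotic normality follows by truncating $S_t$ at a fixed lag, applying the central limit theorem for finitely dependent sequences, and letting the lag increase.\hfill$\square$

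\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Carlen, E.\,A. and A. Soffer (1991). Entropy production by block variable summation and central limit theorems. \emph{Comm. Math. Phys.} 140, 339--371.

Chan, K.-S. and L.-H. Ho (2004). On the unique representation of non-Gaussian multivariate linear processes. Technical report, University of Iowa.

Chen, A. and P.\,J. Bickel (2006). Efficient independent component analysis. \emph{Ann. Statist.} 34, 2825--2855.

Chen, Y. (2015). Semiparametric time series models with log-concave innovations: maximum likelihood estimation and its consistency. \emph{Scand. J. Statist.} 42, 1--31.

Davis, R.\,A. and J. Zhang (2018). Semi-parametric estimation for non-Gaussian non-minimum phase ARMA models. \emph{J. Time Series Anal.} 39, 251--272.

Donoho, D. (1981). On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, 565--608. Academic Press.

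D\"umbgen, L., R. Samworth and D. Schuhmacher (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39, 702--730.

Funovits, B. (2020). Identifiability and estimation of possibly non-invertible SVARMA models: a new parametrisation. arXiv:2002.04346.

Funovits, B. (2024). Identifiability and estimation of possibly non-invertible SVARMA models: the normalised canonical WHF parametrisation. \emph{J. Econometrics} 241, 105766.

Garnett, J.\,B. (1981). \emph{Bounded Analytic Functions}. Academic Press.

Gassiat, E. (1993). Adaptive estimation in noncausal stationary AR processes. \emph{Ann. Statist.} 21, 2022--2042.

Gouri\'eroux, C., A. Monfort and J.-P. Renne (2020). Identification and estimation in non-fundamental structural VARMA models. \emph{Rev. Econ. Stud.} 87, 1915--1953.

Hoesch, L., A. Lee and G. Mesters (2024). Locally robust inference for non-Gaussian SVAR models. \emph{Quant. Econ.} 15, 523--570.

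Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Newey, W.\,K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38, 301--339.

Pham, D.\,T. (2002). Mutual information approach to blind separation of stationary sources. \emph{IEEE Trans. Inform. Theory} 48, 1935--1946.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5.

Pollack, R. and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316, 573--577.

Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.

Samworth, R.\,J. and M. Yuan (2012). Independent component analysis via nonparametric maximum likelihood estimation. \emph{Ann. Statist.} 40, 2973--3002.

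Velasco, C. (2023). Identification and estimation of structural VARMA models using higher order dynamics. \emph{J. Bus. Econ. Statist.} 41, 819--832.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

Warren, H.\,E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.

Zhang, L., S. Amari and A. Cichocki (2001). Semiparametric model and superefficiency in blind deconvolution. \emph{Signal Processing} 81, 2535--2553.

\endgroup
\end{document}
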